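# Two-stage Quadratic Multiobjective Problems with Uncertain Recourse: Exact Optimality Conditions and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study robust two-stage convex quadratic multiobjective problems with affine decision rules in which the coefficients of the second-stage variables are uncertain. The known linear matrix inequality (LMI) optimality conditions for this model require these coefficients to be fixed. Under the Slater condition, we extend them to every polyhedral uncertainty set, provided that the coefficient vector of each objective and each constraint has a range of dimension at most three. If the uncertainty set is a box and each of these vectors depends on one coordinate, the conditions have polynomial size. Exact semidefinite programming relaxations follow in both settings. The number three is best possible: for every polytope and every dependence of dimension at least four, there is a problem with an efficient solution whose supporting weights admit no LMI description. For the spectrahedron of 4 × 4 positive semidefinite matrices of unit trace, this can already happen in dimension one.

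**Keywords** Multiobjective optimization · Adjustable robust optimization · Uncertain recourse · Optimality condition · Semidefinite programming

**Mathematics Subject Classification** 90C17 · 90C22 · 90C29 · 90C46

## 1 Introduction

In *adjustable robust optimization* [3], some decisions are postponed until the uncertain data have been observed. Most tractability results concern *fixed recourse*, where the coefficients of the postponed decisions are known in advance. This excludes common situations, such as an uncertain yield that multiplies an adjustable production level. With *uncertain recourse*, an affine decision rule makes the constraints quadratic, and in general nonconcave, in the uncertain parameter.

Let $V\subset\mathbb R^r$ be a nonempty compact convex uncertainty set. For a vector $a$ we write $\hat a:=(1,a)$ and number the entries of $\hat a$ from $0$. The first-stage variable is $x\in\mathbb R^q$, the second-stage variable is the affine rule $y(v):=Y\hat v$ with $Y\in\mathbb R^{p\times(r+1)}$, and $z:=(x,Y)$. For $i=1,\dots,m+n$, put

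$$f_i(x,v):=\sum_{l=0}^r\hat v_l\,\hat x^\top F_{i,l}\hat x,\qquad \mathcal F_i(z):=\max_{v\in V}\{f_i(x,v)+\theta_i(v)^\top y(v)\}.$$

Here the matrices $F_{i,l}$ are symmetric, $f_i(\cdot,v)$ is convex for every $v\in V$, and $\theta_i:\mathbb R^r\to\mathbb R^p$ is affine. The *robust two-stage* multiobjective problem is

$$\min_z\ \{(\mathcal F_1(z),\dots,\mathcal F_m(z))\mid \mathcal F_i(z)\le0,\ i=m+1,\dots,m+n\}.\tag{RT}$$

We refer to each index $i$ as a *row*. For $\alpha\in\mathbb R^m_+$, we denote by $(\mathrm P_\alpha)$ the problem of minimizing $\sum_{i\le m}\alpha_i\mathcal F_i$ over the feasible set of (RT). The *Slater condition* means that some $z$ satisfies all the constraints strictly.

**Definition 1.1** (i) A feasible point $\bar z$ is *weak efficient* if no feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and strictly better in one. It is *properly efficient* if it solves $(\mathrm P_\alpha)$ for some $\alpha\in\operatorname{int}\mathbb R^m_+$. Since (RT) is convex, this agrees with Geoffrion's notion [13], and it implies efficiency.

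(ii) The *recourse rank* of row $i$ is $k_i:=\dim\theta_i(V)$. On $V$ we write

$$\theta_i(v)=\Theta_iL_i\hat v,\qquad L_i\hat v=(1,\ell_i(v)),$$

where $\ell_i:\mathbb R^r\to\mathbb R^{k_i}$ is affine and $\ell_i(V)$ has nonempty interior. We call such a map $\ell_i$ a *factor map of rank* $k_i$.

Chuong, Yu, Liu, Eberhard and Li [9, Theorem 2.1] obtained necessary and sufficient LMI optimality conditions for (RT) when $V$ is a spectrahedron, the Hessians are certain and every $k_i$ is zero. Jiang, Hong and Yang [16] treated convex polynomial data and proper efficiency, again with $k_i=0$. For scalar problems with uncertain recourse, an exact semidefinite reformulation is known when $V$ is an ellipsoid [3]. For more general sets there are copositive reformulations with semidefinite approximations [24]. The question addressed here is how far the exact conditions of [9] extend beyond rank zero.

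Our first aim is to establish them in two new settings (Theorem 2.1). The first consists of all polytopes, of any dimension, with $k_i\le3$. It combines the representation of Anstreicher and Burer [1] for simplices of dimension at most three with a standard reduction from low-rank optimization [17]. The second setting contains all boxes with recourse depending on one coordinate per row, and there a single matrix of order $2r$ per row suffices. The closest result known to us is that of Dey and Khajavirad [10], whose exact conic formulation for the corresponding star-shaped quadratic functions is exponential in the number of leaves. A relaxation of the type we use is studied in [7] for submodular quadratic functions.

Our second aim is to derive exact semidefinite programs for computing efficient solutions (Theorem 3.1).

Our third aim is to show that the restrictions are needed (Theorem 4.1). For polytopes, rank three is the exact threshold. For general spectrahedra, rank zero is the exact threshold. The proofs build on the theorem of Bodirsky, Kummer and Thom [5] on copositive matrices and on Scheiderer's local obstruction to semidefinite representability [22]. Nishijima [19] extended the former theorem to symmetric cones of rank at least five. That result concerns all quadratic forms and has no restriction corresponding to the recourse rank.

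Section 2 contains the optimality conditions and Sect. 3 the relaxations. Section 4 constructs the examples that prove sharpness, and Sect. 5 lists open questions.

## 2 Optimality for Two-stage Multiobjective Problems with Uncertain Recourse

We write $Z\succeq0$ if the symmetric matrix $Z$ is positive semidefinite, $Z\ge0$ if its entries are nonnegative, and $\langle C,M\rangle:=\operatorname{Tr}(C^\top M)$. The first unit vector is $e_0$, and "cone" denotes the convex conic hull.

For a factor map $\ell$ of rank $k$, with $L\hat v=(1,\ell(v))$, define

$$\mathcal M(V,\ell):=\operatorname{cone}\{L\hat v\hat v^\top\mid v\in V\},\qquad \mathcal P(V,\ell):=\{C\mid (L\hat v)^\top C\hat v\ge0\ \ \forall v\in V\}.$$

Both are cones of $(k+1)\times(r+1)$ matrices. The first is generated by a compact subset of the hyperplane $M_{00}=1$. It is therefore closed and pointed, and the two cones are dual to each other.

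We consider three settings for the pair $(V,\ell)$.

- **(A)** $V=\{v\mid\sum_{l=0}^r\hat v_lA_l\succeq0\}$ is a spectrahedron and $k=0$.
- **(B)** $V$ is a polytope and $k\le3$.
- **(C)** $V=V_0+V_1+\dots+V_s$ is a Minkowski sum of polytopes with $s\ge1$, $k\le1$, and $\ell$ is constant on each of $V_1,\dots,V_s$.

Setting (C) covers products of polytopes when $\ell$ is a scalar function of one factor.

To each setting we attach a cone $\mathcal N(V,\ell)$ described by LMIs. In setting (A), let

$$\mathcal N(V,\ell):=\Big\{M\in\mathbb R^{1\times(r+1)}\ \Big|\ M_{00}\ge0,\ \sum_{l=0}^rM_{0l}A_l\succeq0\Big\}.\tag{1}$$

Settings (B) and (C) are treated together, with $s=0$ and $V_0=V$ in (B). Let $N_j$ be the number of vertices of $V_j$. For each set $J$ of $k+1$ vertices of $V_0$, form a matrix $P_J$ whose columns are arranged in $s+1$ groups:

- group $0$ consists of the vectors $(1,b)$ with $b\in J$;
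- group $j\ge1$ consists of the vectors $(0,b)$ with $b$ a vertex of $V_j$.

Let $\mathbf 1_j$ be the indicator vector of group $j$. Then $P_J$ maps

$$\Delta:=\{u\ge0\mid\mathbf 1_j^\top u=1,\ j=0,\dots,s\}$$

into $\{1\}\times V$. Define

$$\mathcal N(V,\ell):=\Big\{\sum_JLP_JZ_JP_J^\top\ \Big|\ Z_J\succeq0,\ Z_J\ge0,\ Z_J\mathbf 1_j=Z_J\mathbf 1_0,\ j=1,\dots,s\Big\}.\tag{2}$$

This description uses $\binom{N_0}{k+1}$ matrices of order $k+1+N_1+\dots+N_s$. In setting (C), its size is polynomial in $N_0+\dots+N_s$, although $V$ may have exponentially many vertices. For a box in $\mathbb R^r$ and $\ell(v)=v_l$, it consists of one matrix of order $2r$.

**Theorem 2.1** (LMI optimality with uncertain recourse) *Suppose that each pair $(V,\ell_i)$ belongs to one of the settings* (A), (B), (C), *and let $\bar z$ be a feasible point of* (RT). *For $\alpha\in\mathbb R_+^m$, consider the following system in $M_1,\dots,M_{m+n}$:*

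$$M_i\in\mathcal N(V,\ell_i),\ i=1,\dots,m+n,\qquad (M_i)_{00}=\alpha_i,\ i=1,\dots,m,\tag{3}$$

$$\sum_{i=1}^{m+n}\Theta_iM_i=0,\tag{4}$$

$$\sum_{i=1}^{m+n}\sum_{l=0}^r(M_i)_{0l}F_{i,l}-\Big(\sum_{i=1}^m\alpha_i\mathcal F_i(\bar z)\Big)e_0e_0^\top\succeq0.\tag{5}$$

*(i) (**Necessity**) Assume the Slater condition. If $\bar z$ solves $(\mathrm P_\alpha)$, then* (3)–(5) *is solvable. In particular, it is solvable for some $\alpha\ne0$ if $\bar z$ is weak efficient, and for some $\alpha\in\operatorname{int}\mathbb R^m_+$ if $\bar z$ is properly efficient.*

*(ii) (**Sufficiency for weak efficiency**) If* (3)–(5) *is solvable with $\alpha\ne0$, then $\bar z$ solves $(\mathrm P_\alpha)$ and is weak efficient.*

*(iii) (**Sufficiency for efficiency**) If* (3)–(5) *is solvable with $\alpha\in\operatorname{int}\mathbb R^m_+$, then $\bar z$ is properly efficient, and hence efficient.*

When every row is in setting (A) and the Hessians are certain, (3)–(5) are the conditions of [9, Theorem 2.1].

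The proof needs three lemmas. The first is the one-dimensional case of the Riesz decomposition property of potential theory [18]. We include a proof.

**Lemma 2.1** *Let $g_1,\dots,g_s$ and $H$ be continuous convex functions on $[0,1]$ with $\sum_jg_j\le H$. Then there are continuous convex functions $G_j\ge g_j$ with $\sum_jG_j=H$.*

*Proof* The case $s=1$ is trivial, and by induction it suffices to treat $s=2$. Let $G_1$ be the largest convex minorant of $H-g_2$. It is continuous, it satisfies $G_1\ge g_1$, and it is affine near each interior point at which $G_1<H-g_2$. Put $G_2:=H-G_1\ge g_2$.

Suppose that $G_2$ is not convex. Then there are an interval $[a,b]$ and an affine function $\chi$ such that $G_2-\chi$ vanishes at $a$ and $b$ and has a positive maximum on $[a,b]$. Let $t_0\in(a,b)$ be the largest maximizer.

If $G_2(t_0)>g_2(t_0)$, then $G_2-\chi$ is convex near $t_0$. It is therefore constant near $t_0$, contrary to the choice of $t_0$. If $G_2(t_0)=g_2(t_0)$, then the convex function $g_2-\chi$ is positive at $t_0$ and nonpositive at $a$ and $b$, which is impossible. □

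The next lemma gives the polynomial size in setting (C).

**Lemma 2.2** *Let $s\ge1$, let $c\in\mathbb R$, and let the functions $\lambda_{ja}$ be affine. Suppose that*

$$f(t,w):=ct^2+\sum_{j=1}^s\sum_{a=1}^{N_j}w_{ja}\lambda_{ja}(t)$$

*is nonnegative whenever $t\in[0,1]$, $w\ge0$ and $\sum_aw_{ja}=1$ for every $j$. Then there are symmetric matrices $S\succeq0$ and $R\ge0$ such that, on this set,*

$$f(t,w)=u^\top(S+R)u,\qquad u:=(1-t,t,w).$$

*Proof* Suppose first that $c\le0$. Then

$$f(t,w)=-c\,t(1-t)+(1-t)f(0,w)+tf(1,w).$$

An affine function that is nonnegative on a product of simplices equals there a nonnegative linear combination of the coordinates $w_{ja}$. Applying this to $f(0,\cdot)$ and $f(1,\cdot)$ proves the claim with $S=0$.

Now let $c>0$, and normalize so that $c=1$. The convex functions $g_j:=\max_a(-\lambda_{ja})$ satisfy $\sum_jg_j(t)\le t^2$ on $[0,1]$. Lemma 2.1 yields continuous convex functions $G_j\ge g_j$ with $\sum_jG_j(t)=t^2$.

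Both $G_j$ and $t^2-G_j$ are convex. Hence $G_j$ has a Lipschitz derivative on $[0,1]$, and $G_j''=2\rho_j$ almost everywhere, where the measurable functions $\rho_j$ can be chosen with $\rho_j\ge0$ and $\sum_j\rho_j=1$.

The convex function $G_j+\lambda_{ja}$ is nonnegative on $[0,1]$. Let $\tau_{ja}$ be one of its minimizers, and let $T_{ja}$ be its tangent line at $\tau_{ja}$. The first-order condition for a minimum gives $T_{ja}\ge0$ on $[0,1]$. By Taylor's formula,

$$G_j(t)+\lambda_{ja}(t)=T_{ja}(t)+2\int_0^t(t-\sigma)\rho_j(\sigma)\,d\sigma+2\int_0^{\tau_{ja}}(\sigma-t)\rho_j(\sigma)\,d\sigma.$$

Multiply by $w_{ja}$ and sum over $j$ and $a$. With

$$\omega(\sigma):=\sum_j\rho_j(\sigma)\sum_{a:\,\tau_{ja}>\sigma}w_{ja},$$

we obtain

$$f(t,w)=\sum_{j,a}w_{ja}T_{ja}(t)+t^2+2\int_0^1(\sigma-t)\,\omega(\sigma)\,d\sigma.$$

Put $\nu:=\int_0^1\omega(\sigma)\,d\sigma$. We have

$$\int_0^1\sigma\,\omega(\sigma)\,d\sigma=\iint_{\sigma<\sigma'}\omega(\sigma')\,d\sigma\,d\sigma',\qquad \nu^2=2\iint_{\sigma<\sigma'}\omega(\sigma)\omega(\sigma')\,d\sigma\,d\sigma',$$

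where the double integrals are taken within $[0,1]^2$. Consequently,

$$f(t,w)=(t-\nu)^2+2\iint_{\sigma<\sigma'}(1-\omega(\sigma))\,\omega(\sigma')\,d\sigma\,d\sigma'+\sum_{j,a}w_{ja}T_{ja}(t).\tag{6}$$

The first term is the square of a linear form in $u$. Each of the expressions

$$\omega(\sigma'),\qquad 1-\omega(\sigma)=\sum_j\rho_j(\sigma)\sum_{a:\,\tau_{ja}\le\sigma}w_{ja},\qquad T_{ja}(t)=T_{ja}(0)(1-t)+T_{ja}(1)\,t$$

is a linear form in $u$ with nonnegative coefficients. The last two terms of (6) therefore add up to $u^\top Ru$ with $R\ge0$. □

**Lemma 2.3** *In settings* (A), (B) *and* (C), *one has $\mathcal N(V,\ell)=\mathcal M(V,\ell)$. In* (B) *and* (C), *a matrix $C$ belongs to $\mathcal P(V,\ell)$ if and only if, for every $J$, there are symmetric matrices $S_J\succeq0$ and $R_J\ge0$ with*

$$u^\top\big(P_J^\top L^\top CP_J-S_J-R_J\big)u=0\quad\text{for all }u\in\operatorname{span}\Delta.\tag{7}$$

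*Proof* In (A), the inclusion $\mathcal M\subset\mathcal N$ is clear. An element of (1) with $M_{00}>0$ is a positive multiple of some $\hat v^\top$ with $v\in V$. If $M_{00}=0$, the remaining entries form a recession direction of the compact set $V$, so they vanish.

Consider now (B) and (C), and let $v=v^0+\dots+v^s$ with $v^j\in V_j$. Look at the weight vectors on the vertices of $V_0$ whose barycenter has the same image under $\ell$ as $v^0$. They form a polytope defined by nonnegativity and $k+1$ equations. Each vertex of this polytope has at most $k+1$ nonzero entries.

It follows that $\hat v$ is a convex combination of points $P_Ju$ with $u\in\Delta$ and $LP_Ju=L\hat v$. The matrix $L\hat v\hat v^\top$ is the same convex combination of the matrices $LP_Juu^\top P_J^\top$. Since $uu^\top$ satisfies the constraints in (2), we get $\mathcal M\subset\mathcal N$.

Next, let $C\in\mathcal P$ and fix $J$. The form $f(u):=u^\top P_J^\top L^\top CP_Ju$ is nonnegative on $\Delta$. We claim that $f(u)=u^\top(S_J+R_J)u$ on $\Delta$ for some $S_J\succeq0$ and $R_J\ge0$.

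- In (B), $f$ is a copositive form in at most four variables. By Diananda's theorem [11], its matrix is the sum of a positive semidefinite matrix and a nonnegative matrix.
- In (C) with $k=1$, write $u=(1-t,t,w)$. On $\Delta$, the vector $LP_Ju$ is an affine function of $t$ alone, so Lemma 2.2 applies.
- In (C) with $k=0$, the function $f$ is affine in $w$ on $\Delta$. We apply Lemma 2.2 to this function and set $t=0$.

The cone generated by $\Delta$ has nonempty interior in $\operatorname{span}\Delta=\{u\mid\mathbf 1_j^\top u=\mathbf 1_0^\top u\ \forall j\}$. The claim therefore gives (7).

Finally, suppose that $C$ satisfies (7) for every $J$, and let $Z_J$ be as in (2). The range of $Z_J$ lies in $\operatorname{span}\Delta$, so

$$\langle C,LP_JZ_JP_J^\top\rangle=\langle S_J,Z_J\rangle+\langle R_J,Z_J\rangle\ge0.$$

Thus $C$ is nonnegative on $\mathcal N\supset\mathcal M$, and $C\in\mathcal P$. The same inequality shows that $\mathcal N$ is contained in the dual cone of $\mathcal P$, which is $\mathcal M$. □

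*Proof of Theorem 2.1* By Lemma 2.3, we may replace $\mathcal N(V,\ell_i)$ with $\mathcal M_i:=\mathcal M(V,\ell_i)$. Define

$$H_i(z,M):=\sum_{l=0}^rM_{0l}\,\hat x^\top F_{i,l}\hat x+\langle Y,\Theta_iM\rangle.$$

This function is linear in $M$, and $H_i(z,L_i\hat v\hat v^\top)=f_i(x,v)+\theta_i(v)^\top y(v)$. It is therefore convex in $z$ for $M\in\mathcal M_i$, and

$$\mathcal F_i(z)=\max_{M\in\mathcal B_i}H_i(z,M),\qquad\mathcal B_i:=\{M\in\mathcal M_i\mid M_{00}=1\}.\tag{8}$$

The set $\mathcal B_i$ is compact and convex.

Put $\beta:=\sum_{i\le m}\alpha_i\mathcal F_i(\bar z)$. Conditions (4) and (5) together are equivalent to

$$\sum_{i=1}^{m+n}H_i(z,M_i)\ge\beta\quad\text{for all }z.\tag{9}$$

Indeed, the part of (9) that is linear in $Y$ must vanish, and a quadratic function of $x$ is nonnegative exactly when its matrix with respect to $\hat x$ is positive semidefinite.

(i) Let $\bar z$ solve $(\mathrm P_\alpha)$. By the Slater condition and [21, Theorem 28.2], there are $\alpha_{m+1},\dots,\alpha_{m+n}\ge0$ with

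$$\sum_{i=1}^{m+n}\alpha_i\mathcal F_i(z)\ge\beta\quad\text{for all }z.$$

Insert (8) and apply the minimax theorem [23] on the compact convex set $\prod_i\mathcal B_i$. This gives $B_i\in\mathcal B_i$ such that $\sum_i\alpha_iH_i(z,B_i)\ge\beta$ for all $z$. The matrices $M_i:=\alpha_iB_i$ satisfy (3) and (9).

If $\bar z$ is weak efficient, the convex functions $\mathcal F_i-\mathcal F_i(\bar z)$, $i\le m$, are never all negative on the feasible set. By [21, Theorem 21.1], $\bar z$ then solves $(\mathrm P_\alpha)$ for some nonzero $\alpha\ge0$. The assertion on proper efficiency follows from Definition 1.1.

(ii) and (iii). By (8), $H_i(z,M_i)\le(M_i)_{00}\mathcal F_i(z)$, and $(M_i)_{00}\ge0$. For feasible $z$, (3) and (9) thus yield $\sum_{i\le m}\alpha_i\mathcal F_i(z)\ge\beta$. Hence $\bar z$ solves $(\mathrm P_\alpha)$, and both conclusions follow. □

**Remark 2.1** Suppose that the functions $\hat x^\top F_{i,l}\hat x$ are replaced by polynomials $f_{i,l}(x)$, with $f_i(\cdot,v)$ still convex on $\mathbb R^q$ for $v\in V$. The proof remains valid if (5) is replaced by the nonnegativity of

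$$\Phi:=\sum_{i,l}(M_i)_{0l}f_{i,l}-\beta.$$

The last step of the proof shows that $\Phi(\bar x)=0$. If every $f_i(\cdot,v)$ is SOS-convex, then so is $\Phi$. An SOS-convex polynomial with minimum value zero is a sum of squares [15], so the condition is again an LMI. The optimality conditions of [16] therefore also extend to settings (B) and (C).

**Example 2.1** (The effect of uncertain recourse) Let $V=[0,1]$, and minimize $(x_1,x_2)$ subject to

$$v-x_1-v\,y(v)\le0,\qquad y(v)-x_2v\le0\qquad\forall v\in V.$$

For $\tau\in(0,1]$, the point given by $\bar x=(\tau/2,1/(2\tau))$ and $\bar y(v)=v/(2\tau)$ is feasible. Take $\alpha=(1,\tau^2)$ and

$$M_1=(1,0),\quad M_2=(\tau^2,0),\quad M_3=\begin{pmatrix}1&\tau\\ \tau&\tau^2\end{pmatrix},\quad M_4=(\tau,\tau^2).$$

Since $\Theta_3=(0,-1)$ and $\Theta_4=1$, condition (4) holds, and the matrix in (5) is zero. All these points are therefore efficient, and the Pareto front contains an arc of the hyperbola $4x_1x_2=1$. With fixed recourse, a problem with affine data over a polytope is a multiobjective linear program, and its Pareto front is piecewise linear.

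**Second-Order Cone Optimality Conditions.** In setting (B) with $k=1$, the matrices in (2) have order two. The constraints on each of them read

$$Z_{12}\ge0,\qquad\|(Z_{11}-Z_{22},\,2Z_{12})\|\le Z_{11}+Z_{22}.$$

Condition (3) is then a second-order cone system. Theorem 4.1(i) below shows that this is impossible from rank two on.

## 3 Finding Pareto Solutions by Semidefinite Programming Relaxations

For $\alpha\in\mathbb R^m_+\setminus\{0\}$, consider the following problem in $X$, $Y$ and $\gamma_1,\dots,\gamma_m$, where $\gamma_i:=0$ for $i>m$:

$$\begin{aligned}\min\ &\sum_{i=1}^m\alpha_i\gamma_i\\ \text{s.t. }&X\succeq0,\quad X_{00}=1,\\ &e_0\big(\gamma_i-\langle F_{i,0},X\rangle,-\langle F_{i,1},X\rangle,\dots,-\langle F_{i,r},X\rangle\big)-\Theta_i^\top Y\in\mathcal P(V,\ell_i),\quad i=1,\dots,m+n.\end{aligned}\tag{$\mathrm P^*_\alpha$}$$

For rows in settings (B) and (C), the last constraint is the LMI system (7), whose size is of the same order as that of (2).

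For rows in setting (A), assume as in [9] that $\sum_l\hat v_lA_l\succ0$ for some $v$. By semidefinite duality, $C\in\mathcal P(V,\ell_i)$ then holds exactly when there is $W\succeq0$ with $C_{00}\ge\langle A_0,W\rangle$ and $C_{0l}=\langle A_l,W\rangle$ for $l\ge1$. Under these assumptions $(\mathrm P^*_\alpha)$ is a semidefinite program.

**Theorem 3.1** (Exact relaxations) *The problems $(\mathrm P_\alpha)$ and $(\mathrm P_\alpha^*)$ have the same optimal value, and the following statements hold.*

*(i) If $(x,Y)$ is weak efficient, then $X=\hat x\hat x^\top$, $Y$ and $\gamma_i=\mathcal F_i(x,Y)$ solve $(\mathrm P_\alpha^*)$ for some $\alpha\in\mathbb R^m_+\setminus\{0\}$.*

*(ii) If $(X,Y,\gamma)$ solves $(\mathrm P^*_\alpha)$ and $\hat x$ is the first column of $X$, then $(x,Y)$ is weak efficient.*

*(iii) If in addition $\alpha\in\operatorname{int}\mathbb R^m_+$, then $(x,Y)$ is properly efficient.*

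*Proof* The constraint of row $i$ states that

$$\sum_{l=0}^r\hat v_l\langle F_{i,l},X\rangle+\theta_i(v)^\top Y\hat v\le\gamma_i\qquad\forall v\in V.$$

Every feasible point of (RT) therefore lifts as in (i), with the same weighted value.

Conversely, let $(X,Y,\gamma)$ be feasible and let $\hat x$ be the first column of $X$. The matrix $X-\hat x\hat x^\top$ is positive semidefinite, and its first row and column vanish. Convexity of $f_i(\cdot,v)$ gives $f_i(x,v)\le\sum_l\hat v_l\langle F_{i,l},X\rangle$, so $\mathcal F_i(x,Y)\le\gamma_i$ for all $i$.

The optimal values thus agree, and optimal solutions correspond. Assertions (ii) and (iii) follow. For (i), recall from the proof of Theorem 2.1 that a weak efficient solution solves some $(\mathrm P_\alpha)$ with $\alpha\neq0$. □

## 4 Showing Sharpness via Examples

A set is a *spectrahedral shadow* if it can be described by finitely many LMIs with auxiliary variables. For a feasible point $\bar z$, let

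$$\mathcal W(\bar z):=\{\alpha\in\mathbb R^m_+\mid\bar z\text{ solves }(\mathrm P_\alpha)\}$$

be its cone of *supporting weights*.

Under the Slater condition, Theorem 2.1 exhibits $\mathcal W(\bar z)$ as a spectrahedral shadow. The same would follow from any other system of LMIs in $\alpha$ and further multipliers that characterizes when $\bar z$ solves $(\mathrm P_\alpha)$, even if its size and coefficients depended arbitrarily on the problem and on $\bar z$. It is in this sense that the next theorem excludes LMI optimality conditions.

**Theorem 4.1** (Limits of LMI optimality) *Let $V$ be a nonempty compact convex set and $\ell$ a factor map of rank $k\ge1$. There is a problem* (RT) *satisfying the Slater condition, with data affine in $x$, in which one constraint has factor map $\ell$ and all other rows have fixed recourse, and which has a properly efficient solution $\bar z$ with the following properties.*

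*(i) Every LMI description of $\mathcal W(\bar z)$ contains an LMI of order at least $k+1$.*

*(ii) If $V$ is a polytope and $k\ge4$, then $\mathcal W(\bar z)$ is not a spectrahedral shadow.*

*(iii) If $V$ is the set of positive semidefinite $4\times4$ matrices of unit trace, then $\mathcal W(\bar z)$ is not a spectrahedral shadow for a suitable $\ell$ of rank one.*

Together with Theorem 2.1, this settles the case of polytopes. LMI optimality conditions exist for all problems with a given factor map of rank $k$ (and satisfying the Slater condition) if and only if $k\le3$. In that range, the order $k+1$ of the matrices used in setting (B) is the smallest possible.

We use the following published results.

- **(F1)** [14]; see also [2, Theorem 19]. A closed pointed convex cone $K$ is a spectrahedral shadow if and only if there are positive semidefinite matrices $A_C$, $C\in K^*$, and $B_M$, $M\in K$, of a common order, with $\langle C,M\rangle=\langle A_C,B_M\rangle$.
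- **(F2)** [2, Corollary 14]. If $Q\subset\mathbb R^k$ has nonempty interior, every LMI description of the closed convex cone generated by $\{\hat a\hat a^\top\mid a\in Q\}$ contains an LMI of order at least $k+1$.
- **(F3)** [5, Corollary 3.18]. The cone of copositive $5\times5$ matrices is not a spectrahedral shadow.

### 4.1 The Problem and the Proof of (i)

Adding a constant vector to $\ell$ changes $\mathcal M:=\mathcal M(V,\ell)$ by a linear isomorphism. We may therefore assume that all entries of $L\hat v$ are positive on $V$.

Let the first-stage variable be a matrix $C\in\mathbb R^{(k+1)\times(r+1)}$, let $y(v)\in\mathbb R^{k+1}$, and impose

$$y(v)\le C\hat v,\qquad(L\hat v)^\top y(v)\ge0\qquad\forall v\in V.$$

These constraints hold strictly when $y(v)\equiv(1,\dots,1)$ and $C\hat v\equiv(2,\dots,2)$. They imply $C\in\mathcal P(V,\ell)$. Conversely, each $C\in\mathcal P(V,\ell)$ is feasible together with $Y=C$.

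Choose a simplex in the hyperplane $M_{00}=1$ whose relative interior contains the compact base of $\mathcal M$. Its vertices $E_1,\dots,E_m$ form a basis of the matrix space. Take the objectives $\langle E_i,C\rangle$, and let $\bar z=0$.

The point $\bar z$ solves $(\mathrm P_\alpha)$ exactly when $\sum_i\alpha_iE_i$ belongs to the dual cone of $\mathcal P(V,\ell)$, which is $\mathcal M$. Hence $\mathcal W(\bar z)$ is linearly isomorphic to $\mathcal M$. Its nonzero elements are positive vectors, so $\bar z$ is properly efficient.

It remains to prove (i)–(iii) for $\mathcal M$. The map $M\mapsto ML^\top$ sends $\mathcal M$ onto the cone in (F2) with $Q=\ell(V)$. This proves (i). □

### 4.2 Polytopes: Proof of (ii)

Say that a function $\kappa:I\times I'\to\mathbb R_+$ *factors in order* $D$ if $\kappa(i,j)=\langle A_i,B_j\rangle$ for positive semidefinite matrices of order $D$. The following lemma rests on the rescaling idea of [6].

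**Lemma 4.1** *A pointwise limit of a uniformly bounded sequence of functions that factor in order $D$ also factors in order $D$.*

*Proof* We may assume that the functions are bounded by $1$. Restrict one of them to finitely many indices $i$ and $j$. Compress all matrices to the range of $\sum_iA_i$, and choose a matrix of largest determinant in the convex hull of the $A_i$.

After a congruence of the $A_i$ and the inverse congruence of the $B_j$, this matrix is the identity. First-order optimality gives $\operatorname{Tr}A_i\le D$. Also, $\operatorname{Tr}B_j$ is a convex combination of values of the function, so $\operatorname{Tr}B_j\le1$. Pad the matrices with zeros to restore the order $D$.

By compactness, every finite restriction of the limit has a factorization with these trace bounds. Tychonoff's theorem then gives a factorization of the whole limit. □

Suppose that $\mathcal M$ is a spectrahedral shadow, and let $K$ be the cone generated by $\{1\}\times\ell(V)$. A quadratic form with matrix $S$ that is nonnegative on $K$ gives an element $SL$ of $\mathcal P(V,\ell)$. Its value at $\mu L\hat v\in K$ is $\langle SL,\mu^2L\hat v\hat v^\top\rangle$. By (F1), the evaluation of such forms at points of $K$ factors in some order $D$.

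The cone $K$ is pointed and polyhedral, and its dimension is at least five. It therefore has a chain of faces

$$\{0\}=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_5.$$

Choose $b_j\in K_j\setminus K_{j-1}$. Choose linear forms $a_i$ that are nonnegative on $K$, vanish on $K$ exactly on $K_{i-1}$, and satisfy $a_i(b_i)=1$. Then $a_i(b_j)=0$ for $j<i$, so

$$T_\varepsilon:=\big(\varepsilon^{j-i}a_i(b_j)\big)_{i,j=1}^5\longrightarrow I_5\qquad(\varepsilon\downarrow0).$$

Let $S$ be a copositive $5\times5$ matrix of norm at most one, and let $\xi$ lie in the standard simplex of $\mathbb R^5$. The form $\sum_{i,i'}S_{ii'}\varepsilon^{-i-i'}a_ia_{i'}$ is nonnegative on $K$. Its value at $\sum_j\varepsilon^j\xi_jb_j\in K$ is $(T_\varepsilon\xi)^\top S(T_\varepsilon\xi)$.

These functions of $(S,\xi)$ factor in order $D$ and are uniformly bounded for $0<\varepsilon\le1$. By Lemma 4.1, so does their limit $\xi^\top S\xi$. Scaling and summing extends this factorization to all copositive matrices and to all elements of the dual cone, which are the sums of matrices $\xi\xi^\top$ with $\xi\ge0$. By (F1), the copositive cone is then a spectrahedral shadow, contrary to (F3). □

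### 4.3 A Spectrahedron with Rank-One Recourse: Proof of (iii)

The final step below is the local rescaling argument of Scheiderer [22]; see also [12]. The work lies in making it apply to the small space of functions allowed by rank one.

Consider the following variant of the Choi–Lam polynomial [8]:

$$g_\delta(u):=1+u_1^2u_2^2+u_1^2u_3^2+u_2^2u_3^2+\delta u_3^4-3u_1u_2u_3.$$

The polynomial $g_0$ is not a sum of squares. By the Newton polytope criterion [20], the squared polynomials could contain only the monomials $1$, $u_1u_2$, $u_1u_3$ and $u_2u_3$, and no product of two of these equals $u_1u_2u_3$. The sums of squares of degree at most four form a closed cone. We can therefore fix $\delta>0$ such that $g_\delta$ is not a sum of squares.

For a quadratic form $a$ on $\mathbb R^4$, let $a[X]$ be the linear function of $X$ with $a[\xi\xi^\top]=a(\xi)$. Put

$$\varphi:=\xi_0^2+\xi_1^2+\xi_2^2+\delta\xi_3^2,\qquad\psi:=\xi_0\xi_3+\xi_1\xi_2.$$

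After a diagonal congruence, $V=\{X\succeq0\mid\varphi[X]=1\}$, which we regard as a subset of $\mathbb R^9$. We take $\ell(X):=\psi[X]$. Suppose that $\mathcal M$ is a spectrahedral shadow.

*Step 1: A fixed space of square roots.* Let $\mathcal H$ be the space of quartic forms $h=\varphi a+\psi b$, where $a$ and $b$ are quadratic forms. We claim that if $h\ge0$ on $\mathbb R^4$, then $a[X]+\ell(X)b[X]\ge0$ on $V$.

This function is affine on each slice $\{X\in V\mid\ell(X)=\tau\}$, so it suffices to check the extreme points of the slice. These have rank one. Indeed, a matrix of rank at least two can be perturbed in both directions within a three-dimensional space while remaining positive semidefinite, and the slice imposes only two equations. At $X=\xi\xi^\top/\varphi(\xi)$ the function equals $h(\xi)/\varphi(\xi)^2$. The claim follows, so each nonnegative $h\in\mathcal H$ defines an element of $\mathcal P(V,\ell)$.

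Fix matrices $A_C$ as in (F1). The equations

$$\langle A_C,B\rangle=\langle C,M\rangle,\qquad C\in\mathcal P(V,\ell),$$

define a linear subspace of pairs $(M,B)$. For every $M\in\mathcal M$ they have a solution $B\succeq0$. By semialgebraic choice [4], $B$ can be taken to be a semialgebraic function of $M$.

Now $\langle A_C,B\rangle$ is the sum of the squares of the entries of $A_C^{1/2}B^{1/2}$. Hence there is a finite-dimensional space $U$ of semialgebraic functions on $\mathbb R^4\setminus\{0\}$ such that every nonnegative $h\in\mathcal H$ is a sum of squares of elements of $U$. All functions in $U$ are analytic on a common dense open set [4].

*Step 2: Local coordinates.* For $\eta$ near $e_0$, let $\Pi_\eta u$ be the $\varphi$-orthogonal projection of $(0,u)$ onto the $\varphi$-orthogonal complement of $\eta$. In the coordinates $\xi=w\eta+\Pi_\eta u$, with $w\in\mathbb R$ and $u\in\mathbb R^3$,

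$$\frac{\varphi}{\varphi(\eta)}=w^2+\rho(u),\qquad\psi-\frac{\psi(\eta)}{\varphi(\eta)}\varphi=w\zeta(u)+c(u).$$

The quadratic forms $\rho$, $c$ and the linear form $\zeta$ depend continuously on $\eta$. At $\eta=e_0$ they are

$$\rho=u_1^2+u_2^2+\delta u_3^2,\qquad c=u_1u_2,\qquad\zeta=u_3.$$

Choose $\eta$ at which all functions in $U$ are analytic. We take it so close to $e_0$ that both forms $\rho\pm\frac32c$ are positive definite and

$$g:=1+c^2+\zeta^2\rho-3\zeta c$$

is not a sum of squares. This is possible because $g=g_\delta$ at $\eta=e_0$.

*Step 3: Nonnegative quartics converging to $g$.* The identity

$$c^2+\zeta^2\rho=\zeta^2(w^2+\rho)-(w\zeta-c)(w\zeta+c)$$

shows that $\mathcal H$ contains

$$h_\varepsilon:=(w^2+\rho)^2+\varepsilon^{-4}(c^2+\zeta^2\rho)-3\varepsilon^{-3}c\,(w\zeta+c).$$

For $0<\varepsilon\le1/7$ we have $1-3\varepsilon\ge9/16$. Using also $\rho\ge\frac32|c|$, we obtain

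$$\begin{aligned}h_\varepsilon(w,\varepsilon u)&=(w^2+\varepsilon^2\rho)^2+(1-3\varepsilon)c^2+\zeta^2\rho-3w\zeta c\\&\ge\tfrac32|c|(w^2+\zeta^2)-3|w\zeta c|\ \ge\ 0.\end{aligned}$$

Thus $h_\varepsilon$ is nonnegative. Moreover, $h_\varepsilon(1,\varepsilon u)\to g(u)$ uniformly on the unit ball as $\varepsilon\downarrow0$.

*Step 4: Passing to the limit.* Restrict the functions in $U$ to $w=1$ and consider their germs at $u=0$. Filtering by the order of vanishing, choose a basis $\phi_1,\dots,\phi_N$ of this space of germs whose lowest homogeneous parts $\pi_1,\dots,\pi_N$ are linearly independent. Let $d_j$ be the degree of $\pi_j$. The vector

$$\pi^\varepsilon(u):=\big(\varepsilon^{-d_j}\phi_j(\varepsilon u)\big)_j$$

converges to $\pi(u):=(\pi_j(u))_j$ uniformly on the unit ball.

By Steps 1 and 3, for small $\varepsilon$ there is $\Gamma_\varepsilon\succeq0$ with

$$h_\varepsilon(1,\varepsilon u)=\pi^\varepsilon(u)^\top\Gamma_\varepsilon\,\pi^\varepsilon(u)\qquad(\|u\|\le1).$$

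Integrate over the unit ball. The left-hand side stays bounded, while $\int\pi^\varepsilon(\pi^\varepsilon)^\top$ converges to a positive definite matrix. Hence the matrices $\Gamma_\varepsilon$ are bounded.

Any limit point $\Gamma\succeq0$ satisfies $g=\pi^\top\Gamma\pi$. So $g$ is a sum of squares of polynomials, which contradicts Step 2. This completes the proof of Theorem 4.1. □

## 5 Conclusions with Research Perspectives

Under the Slater condition, exact LMI optimality conditions for (RT) extend from fixed recourse to recourse of rank at most three over every polytope. They have polynomial size for boxes when each row depends on one uncertain coordinate through its recourse vector, and more generally in setting (C). An LMI description of the supporting weights can fail at rank four over every polytope of dimension at least four, and at rank one over a spectrahedron. The Slater condition is still needed for the necessity statement, as [9, Example 2.1] shows.

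Two questions remain open. First, in setting (B) the size of our conditions is polynomial in the number of vertices, which may be exponential in the number of facets. We do not know whether boxes admit conditions of polynomial size when the recourse depends on two or three coordinates. Second, we have not determined which nonpolyhedral spectrahedra allow rank-one recourse. The intersection of a ball with a box is a natural case to examine next.
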